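# Sharp Additive Approximation of Covariance Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the Hausdorff distance between the covariance ellipsoid of a random vector and its empirical counterpart, with no assumption on the linear forms. For every distribution of the norm, every sample size, every dimension $n\ge2$ and every moment $p\ge2$, we find the largest possible error up to absolute constants. When the entropy term dominates, we also find the exact leading constant. The upper bound implies the deviation theorem of Mendelson and Pajor, gives each eigenvalue of a Gram matrix an error adapted to its size, and answers the question with which their paper ends.

## 1 Introduction

This note asks how well a sample reproduces the covariance structure of a random vector in all directions at once, including those of very small variance.

Let $X$ be a random vector in a real separable Hilbert space of dimension $n\le\infty$, with unit ball $B$. Put $Z=\|X\|$ and assume that $\mathbb EZ^2<\infty$. Given independent copies $X_1,\dots,X_N$, set
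$$\Lambda=\mathbb E(X\otimes X),\qquad \hat\Lambda=\frac1N\sum_{i=1}^NX_i\otimes X_i,\qquad \mathcal E=\Lambda^{1/2}B,\qquad \hat{\mathcal E}=\hat\Lambda^{1/2}B .$$
Let $\Delta$ be the least $\delta$ for which $\hat{\mathcal E}\subset\mathcal E+\delta B$ and $\mathcal E\subset\hat{\mathcal E}+\delta B$.

**Question 1.** *Given the distribution of $Z$, how large can $\Delta$ be? Does it help if $\mathcal E$ has many short axes?*

**Question 2.** *How accurately does the Gram matrix of a positive definite kernel reproduce each eigenvalue of the integral operator, the small ones included?*

The first question governs the second. Comparing support functions gives
$$\Delta=\sup_{\|v\|=1}\big|\langle\hat\Lambda v,v\rangle^{1/2}-\langle\Lambda v,v\rangle^{1/2}\big| .$$
If $(\lambda_i)$ and $(\hat\lambda_i)$ are the eigenvalues of $\Lambda$ and $\hat\Lambda$ in non-increasing order, this formula and the min-max principle yield
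$$\|\hat\Lambda-\Lambda\|\le2\lambda_1^{1/2}\Delta+\Delta^2,\qquad \sup_i\big|\hat\lambda_i^{1/2}-\lambda_i^{1/2}\big|\le\Delta. \tag{1.1}$$

Write $\|\cdot\|_p$ for the $L_p$ norm, and $\|Z\|_{\psi_\alpha}=\inf\{s>0:\mathbb E\exp(Z^\alpha/s^\alpha)\le2\}$ for $\alpha\ge1$. The letters $c,C$ denote positive absolute constants. Mendelson and Pajor [11, Theorem 7] proved that
$$\big\|\,\|\hat\Lambda-\Lambda\|\,\big\|_p\le Cp^{1+2/\alpha}\max\Big\{\frac{\rho^2}{\sqrt N}+\lambda_1^{1/2}A,\ A^2\Big\},\qquad A=\|Z\|_{\psi_\alpha}\frac{\sqrt{\log d}\,\log^{1/\alpha}N}{\sqrt N},\tag{1.2}$$
where $d=\min\{n,N\}\ge2$ and $\rho$ bounds $\|\langle X,v\rangle\|_4$ on the unit sphere. Through $\Delta\le\|\hat\Lambda-\Lambda\|^{1/2}$, this gives only a rate of about $N^{-1/4}$ for $\Delta$. They left the study of $\Delta$ open, and suggested that small eigenvalues should improve the bound.

Our answer involves two quantities. Let $Z_1^*\ge Z_2^*\ge\cdots$ be the numbers $\|X_i\|$ in non-increasing order, followed by zeros, and put
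$$L^*=\sup_{t>0}\,t\sqrt{\log_+\min\{n,\,N\Pr(Z>t)\}},\qquad M_p=\Big\|\Big(\sum_{k\le p}(Z_k^*)^2\Big)^{1/2}\Big\|_p .$$
We show that for $n\ge2$ and $p\ge2$, the supremum over all vectors with a prescribed distribution of the norm satisfies
$$\sup_X\|\Delta\|_p\asymp\frac{L^*+M_p}{\sqrt N},\qquad\text{and}\qquad \sup_X\|\Delta\|_p=(1+o(1))\frac{L^*}{\sqrt N}\quad\text{if }M_p=o(L^*).$$
In the upper bound, $\min\{n,N\Pr(Z>t)\}$ may be replaced by an effective dimension, which reflects the decay of the spectrum.

The operator norm in (1.2) has been studied extensively since Rudelson's inequality [15]. See [13, 17] for tail bounds, [9, 12] for bounds in terms of the effective rank, and [6] for heavy-tailed summands. Under moment equivalence for the linear forms the logarithms can be removed [2, 16], and under related hypotheses other estimators approximate the ellipsoid well [1, 10]. These results use information beyond the law of $Z$, and as estimates of the operator norm they can be better than what follows from (1.1).

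Two lines of work are closer to ours. The first applies matrix concentration to $(\Lambda+s)^{-1/2}X$ to obtain relative bounds [3, 5, 14]. When $Z\le b$, a union bound over $s$ then gives $\Delta\lesssim b\sqrt{\log N/N}$. We regard this estimate, and what follows from it by truncation, as implicit in the literature. However, it multiplies the largest norm by the largest logarithm, which for polynomial tails loses a factor $\sqrt{\log N}$. The second is van Handel's version of Rudelson's inequality [4, Theorem 7.1], in which the $k$-th vector carries the weight $\sqrt{\log(k+1)}$. That result concerns the operator norm and has an unspecified constant, but it suggested the form of $L^*$. Our task is to treat all sizes of $\|X\|$ and all scales of the spectrum together, without losing even a constant factor in the leading term.

### 1.1 Some Preliminaries

For a random vector $Y$ defined together with $X$, with corresponding copies $Y_i$, put
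$$S(Y)=\sum_{i=1}^NY_i\otimes Y_i,\qquad\Sigma(Y)=\mathbb ES(Y),\qquad T(Y)=S(Y)-\Sigma(Y),$$
$$h(Y)=\sup_{\|v\|=1}\big|\langle S(Y)v,v\rangle^{1/2}-\langle\Sigma(Y)v,v\rangle^{1/2}\big|.$$
Thus $h(X)=\sqrt N\Delta$. The triangle inequalities in $\ell_2^N$ and $L_2$ give
$$|h(Y+W)-h(Y)|\le\|S(W)\|^{1/2}+\|\Sigma(W)\|^{1/2}.\tag{1.3}$$

We use one substantial external result, Tropp's consequence [17, Corollary 3.3] of Lieb's concavity theorem [8]. For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $G$,
$$\mathbb E\operatorname{tr}\exp(H+G)\le\operatorname{tr}\exp(H+\log\mathbb Ee^G).$$
If $\|Y\|\le1$ and $\theta\in\mathbb R$, then
$$\log\mathbb Ee^{\theta Y\otimes Y}\preceq\mathbb Ee^{\theta Y\otimes Y}-I\preceq(e^\theta-1)\mathbb E(Y\otimes Y).$$
Iterating, and using the monotonicity of the trace exponential, we get in finite dimension
$$\mathbb E\operatorname{tr}\exp\big(H+\theta S(Y)\big)\le\operatorname{tr}\exp\big(H+(e^\theta-1)\Sigma(Y)\big).\tag{1.4}$$
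We need two consequences. The first uses the device of subtracting the identity, familiar from [12].

**Lemma 1.** *Let $0<\varepsilon\le1\le q$. If $\|Y\|\le1$, $\|\Sigma(Y)\|\le e^{-\varepsilon q}$ and $\operatorname{tr}\Sigma(Y)\le e^q$, then $\Pr(\|S(Y)\|>3/\varepsilon)\le2e^{-q}$.*

**Proof.** By passing to increasing finite-rank projections, we may assume that the dimension is finite. Take $H=0$ and $\theta=\varepsilon q$ in (1.4). Since $(e^\theta-1)\Sigma(Y)\preceq I$ and $e^x-1\le(e-1)x$ on $[0,1]$,
$$\mathbb E\operatorname{tr}(e^{\theta S(Y)}-I)\le(e-1)e^{2q}.$$
On the event in question the trace exceeds $e^{3q}-1$. Apply Markov's inequality. ∎

**Lemma 2.** *Let $Y$ take values in a finite-dimensional subspace $G$, and let $D$ be a positive definite operator on $G$ with $\langle DY,Y\rangle\le R^2$, where $R>0$. For each $\theta<1$, with probability at least $1-\operatorname{tr}_Ge^{-D}$,*
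$$\theta\,T(Y)\preceq\frac{\theta^2}{1-\theta}\Sigma(Y)+R^2I.$$

**Proof.** Apply (1.4) on $G$ to $\tilde Y=D^{1/2}Y/R$ and $H=-D-(e^\theta-1)\Sigma(\tilde Y)$. The probability that $H+\theta S(\tilde Y)$ has a positive eigenvalue is then at most $\operatorname{tr}_Ge^{-D}$. If it has none, multiplying on both sides by $RD^{-1/2}$ gives
$$\theta T(Y)\preceq(e^\theta-1-\theta)\Sigma(Y)+R^2I.$$
Now use $e^\theta\le1/(1-\theta)$. On $G^\perp$, both $T(Y)$ and $\Sigma(Y)$ vanish. ∎

Finally, we describe $M_p$ through quantiles. Let $z(u)=\inf\{t\ge0:\Pr(Z>t)\le u\}$. After enlarging the probability space, we may write $Z=z(U)$ with $U$ uniform on $(0,1)$. Fix $p\ge2$ and put
$$V=\sum_{i=1}^N\|X_i\|^2\mathbf 1_{\{U_i\le p/N\}}.$$

**Lemma 3.** *One has $p\,z(p/N)^2\le\mathbb EV$ and $\frac12M_p^2\le\|V\|_{p/2}\le CM_p^2$.*

**Proof.** Let $k=\lfloor p\rfloor$ and $V^*=\sum_{j\le k}(Z_j^*)^2$. If $p\ge N$, then $V=V^*$ and $z(p/N)=0$. Otherwise
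$$\mathbb EV=N\int_0^{p/N}z^2\ge p\,z(p/N)^2,\qquad V^*\le V+p\,z(p/N)^2,$$
which proves the first two inequalities. Also $V\le V^*+J(Z_k^*)^2$, where $J$ counts the indices $j>k$ whose increasing order statistic satisfies $U_{(j)}\le p/N$. Given $U_{(1)},\dots,U_{(k)}$, the variable $J$ is binomial with mean at most $p$, so its conditional $L_{p/2}$ norm is at most $Cp$. Since $p(Z_k^*)^2\le2V^*$, the last inequality follows. ∎

## 2 Results

For $t>0$, let $(\gamma_j(t))$ be the eigenvalues of
$$\Pi_t=N\,\mathbb E\big(Z^{-2}X\otimes X\,\mathbf 1_{\{Z>t\}}\big),$$
and define
$$r(t)=\sum_j\min\{1,\gamma_j(t)\},\qquad L=\sup_{t>0}\,t\sqrt{\log_+r(t)}.$$
The number $r(t)$ is an effective dimension for the sample points longer than $t$. Since $\operatorname{tr}\Pi_t=N\Pr(Z>t)$ and $\Pi_t\preceq N\Lambda/t^2$,
$$r(t)\le\min\Big\{n,\ N\Pr(Z>t),\ \sum_j\min\{1,N\lambda_j/t^2\}\Big\}.\tag{2.1}$$
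In particular, $L\le L^*<\infty$. Multiplying $X$ by the indicator of an event cannot increase $L$.

**Theorem 1.** *For every random vector $X$ with $\mathbb EZ^2<\infty$, every $N$ and every $p\ge2$,*
$$\sqrt N\,\|\Delta\|_p\le L+C\big(\sqrt{LM_p}+M_p\big).$$

We derive this from a tail estimate for bounded vectors.

**Theorem 2.** *Suppose that $Z\le b$. For $0<\varepsilon\le1/10$ and $u\ge1$, with probability at least $1-e^{-u}$,*
$$\sqrt N\,\Delta\le(1+4\varepsilon)L+\frac{7b\sqrt u}{\varepsilon}.$$

To control $\Delta$ we need Lemma 2 for infinitely many $\theta$, one for each scale of the variance. The next lemma makes the union bound affordable: at a given scale, only a window of the spectrum matters.

**Lemma 4.** *Suppose that $\|Y\|\le b$ and that $\Sigma=\Sigma(Y)$ has finite rank $k$. Put $T=T(Y)$. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi^2\le2kb^2$ and the following property. For all $s>0$ and $w\ge1$, if $P$ is the spectral projection of $\Sigma$ for $[s/w^2,sw^2]$, then*
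$$\pm(T-PTP)\preceq\frac{\Xi}{w}\cdot\frac{\Sigma+sI}{\sqrt s}.$$

**Proof.** Almost surely $Y$ lies in the range of $\Sigma$. Take an orthonormal eigenbasis $(v_i)$ of this range, with eigenvalues $\mu_i>0$, and set
$$\Xi^2=\sum_{i,j}\frac{\langle Tv_i,v_j\rangle^2}{\min\{\mu_i,\mu_j\}}.$$
By independence, $\mathbb E\langle Tv_i,v_j\rangle^2\le N\,\mathbb E\langle Y,v_i\rangle^2\langle Y,v_j\rangle^2$. Therefore
$$\mathbb E\Xi^2\le2\sum_i\mu_i^{-1}N\,\mathbb E\langle Y,v_i\rangle^2\|Y\|^2\le2kb^2.$$
If $\mu_i\le\mu_j$ are not both in the window, then $\mu_i<s/w^2$ or $\mu_j>sw^2$. In either case
$$\frac{s\mu_i}{(\mu_i+s)(\mu_j+s)}\le\min\Big\{\frac{\mu_i}s,\frac s{\mu_j}\Big\}\le w^{-2}.$$
Hence $\sqrt s\,(\Sigma+sI)^{-1/2}(T-PTP)(\Sigma+sI)^{-1/2}$ has Hilbert–Schmidt norm at most $\Xi/w$. The same bound holds for its operator norm. ∎

**Proof of Theorem 2.** Assume that $b>0$. For $l\ge0$ put
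$$b_l^2=\frac{b^2}{(1+\varepsilon)^l},\qquad\Omega_l=\{b_{l+1}<Z\le b_l\},\qquad R^2=(1+\varepsilon)L^2+\frac{4ub^2}{\varepsilon^2},\qquad q_l=\frac{R^2}{b_l^2}.$$
By (1.3), $h(X\mathbf 1_{\{Z>b_m\}})\to h(X)$ almost surely. We may therefore assume that only finitely many $\Omega_l$ are nonempty. Since $q_l\ge4u\varepsilon^{-2}(1+\varepsilon l)$,
$$\sum_le^{-\varepsilon q_l/2}\le2e^{-2u/\varepsilon}\le\varepsilon^3.\tag{2.2}$$
Moreover, $q_l\ge L^2/b_{l+1}^2$ and $\Sigma(X\mathbf 1_{\Omega_l})\preceq b_l^2\Pi_{b_{l+1}}$. So the eigenvalues $\mu_{l,j}$ of $\Sigma(X\mathbf 1_{\Omega_l})$ satisfy
$$\sum_j\min\{1,\mu_{l,j}/b_l^2\}\le r(b_{l+1})\le e^{q_l}.\tag{2.3}$$

*Step 1: removing the very short axes.* Let $F_l$ be spanned by the eigenvectors with $\mu_{l,j}>b_l^2e^{-\varepsilon q_l}$. By (2.3),
$$k_l=\dim F_l\le e^{(1+\varepsilon)q_l}.$$
Write $X\mathbf 1_{\Omega_l}=Y^{(l)}+W^{(l)}$ with $Y^{(l)}\in F_l$ and $W^{(l)}\perp F_l$. Put $Y=\sum_lY^{(l)}$ and $W=\sum_lW^{(l)}$. Since the events $\Omega_l$ are disjoint, $S$, $\Sigma$ and $T$ are additive over $l$ in such sums.

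By (2.3), Lemma 1 applies to $W^{(l)}/b_l$ with $q=q_l$. Also $\sum_lb_l^2\le2b^2/\varepsilon$. Thus $\|\Sigma(W)\|\le2b^2/\varepsilon$, and $\|S(W)\|\le6b^2/\varepsilon^2$ outside an event of probability at most $2\sum_le^{-q_l}$. In that case (1.3) gives
$$h(X)\le h(Y)+4b/\varepsilon.\tag{2.4}$$

*Step 2: inside the windows.* Let
$$\mathcal T=\{(1-\varepsilon)^j:j\ge1\},\qquad\Theta=\mathcal T\cup\{-\tau/(1-\tau):\tau\in\mathcal T\}.$$
For $\theta\in\Theta$ put $s_\theta=R^2/\theta^2$, and let $P_{l,\theta}$ be the spectral projection of $\Sigma(Y^{(l)})$ for the window $[s_\theta e^{-4q_l},s_\theta e^{4q_l}]$.

A fixed positive eigenvalue belongs to this window only when $\log|\theta|$ lies in an interval of length $4q_l$. For points of $\Theta$ of the same sign, the numbers $\log|\theta|$ are $\varepsilon$-separated. Consequently
$$\sum_{\theta\in\Theta}\operatorname{rank}P_{l,\theta}\le2(4q_l/\varepsilon+1)k_l\le10q_lk_l/\varepsilon.\tag{2.5}$$

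Fix $\theta$ and put $Y^{[\theta]}=\sum_lP_{l,\theta}Y^{(l)}$. Each $P_{l,\theta}$ commutes with $\Sigma(Y^{(l)})$, so $\Sigma(Y^{[\theta]})\preceq\Sigma(Y)$. Let $G_l$ be the sum of the ranges of $P_{0,\theta},\dots,P_{l,\theta}$, with $G_{-1}=\{0\}$. On the finite-dimensional space $\bigcup_lG_l$, define $D_\theta$ to be multiplication by $(1+2\varepsilon)q_l$ on $G_l\ominus G_{l-1}$.

On $\Omega_l$ the vector $Y^{[\theta]}$ belongs to $G_l$ and has norm at most $b_l$. Since $(q_l)$ increases,
$$\langle D_\theta Y^{[\theta]},Y^{[\theta]}\rangle\le(1+2\varepsilon)R^2.$$
Furthermore, $\dim(G_l\ominus G_{l-1})\le\operatorname{rank}P_{l,\theta}$, so (2.5) gives
$$\sum_{\theta\in\Theta}\operatorname{tr}e^{-D_\theta}\le\frac{10}\varepsilon\sum_lq_le^{-\varepsilon q_l}.$$
By Lemma 2, outside an event of at most this probability,
$$\theta\,T(Y^{[\theta]})\preceq\frac{\theta^2}{1-\theta}\Sigma(Y)+(1+2\varepsilon)R^2I\qquad\text{for all }\theta\in\Theta.\tag{2.6}$$

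*Step 3: outside the windows.* Let $\Xi_l$ be given by Lemma 4 for $Y^{(l)}$. Then
$$\Pr(\Xi_l>b_le^{q_l})\le2k_le^{-2q_l}\le2e^{-(1-\varepsilon)q_l}.$$
Suppose that none of these events occurs. We have
$$T(Y)-T(Y^{[\theta]})=\sum_l\big(T(Y^{(l)})-P_{l,\theta}T(Y^{(l)})P_{l,\theta}\big).$$
Apply Lemma 4 to each term with $s=s_\theta$ and $w=e^{2q_l}$. Using $\Sigma(Y^{(l)})\preceq\Sigma(Y)$, $b_l\le R$ and (2.2), we obtain, for all $\theta\in\Theta$,
$$\theta\big(T(Y)-T(Y^{[\theta]})\big)\preceq\sum_l\frac{b_le^{-q_l}}R\big(\theta^2\Sigma(Y)+R^2I\big)\preceq\varepsilon^3\big(\theta^2\Sigma(Y)+R^2I\big).\tag{2.7}$$

The events discarded in the three steps have total probability at most
$$\frac{14}\varepsilon\sum_lq_le^{-\varepsilon q_l}\le\frac{28}{\varepsilon^2}\sum_le^{-\varepsilon q_l/2}\le\frac{56}{\varepsilon^2}e^{-2u/\varepsilon}\le e^{-u}.$$

*Step 4: choosing $\theta$.* Fix a unit vector $v$, and put
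$$a=\langle S(Y)v,v\rangle^{1/2},\qquad\sigma=\langle\Sigma(Y)v,v\rangle^{1/2},\qquad y=a-\sigma.$$
Add (2.6) and (2.7), and use the identity
$$\theta(a^2-\sigma^2)-\frac{\theta^2\sigma^2}{1-\theta}=y^2-\frac{(y-\theta a)^2}{1-\theta}.$$
This gives
$$y^2-\frac{(y-\theta a)^2}{1-\theta}-\varepsilon^3\theta^2\sigma^2\le(1+3\varepsilon)R^2\qquad\text{for all }\theta\in\Theta.\tag{2.8}$$

If $y>0$, then $y\le a$, so there is $\tau\in\mathcal T$ with $(1-\varepsilon)y\le\tau a\le y$. Take $\theta=\tau$. Since $1-\tau\ge\varepsilon$, the fraction in (2.8) is at most $\varepsilon y^2$. Also $\theta\sigma\le y$.

If $y<0$, then $|y|\le\sigma$, so there is $\tau\in\mathcal T$ with $(1-\varepsilon)|y|\le\tau\sigma\le|y|$. Take $\theta=-\tau/(1-\tau)$. The fraction equals $(y+\tau\sigma)^2/(1-\tau)\le\varepsilon y^2$. Also $|\theta|\sigma\le|y|/\varepsilon$.

In both cases $(1-2\varepsilon)y^2\le(1+3\varepsilon)R^2$. Therefore
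$$h(Y)\le\Big(\frac{1+3\varepsilon}{1-2\varepsilon}\Big)^{1/2}R\le(1+4\varepsilon)L+\frac{3b\sqrt u}\varepsilon,$$
and (2.4) completes the proof. ∎

**Proof of Theorem 1.** Let $X'=X\mathbf 1_{\{U>p/N\}}$, so that $\|X'\|\le b=z(p/N)$. Bounding operator norms by traces in (1.3) gives
$$h(X)\le h(X')+V^{1/2}+(\mathbb EV)^{1/2}.$$
Integrating the estimate of Theorem 2, we get $\|h(X')\|_p\le(1+4\varepsilon)L+Cb\sqrt p/\varepsilon$. Lemma 3 then yields
$$\|h(X)\|_p\le(1+4\varepsilon)L+CM_p/\varepsilon.$$
Optimize over $0<\varepsilon\le1/10$. ∎

### 2.1 Extremal Random Vectors

Vectors supported on the coordinate axes show that both $L$ and $M_p$ are needed, whatever the law of the norm.

**Theorem 3.** *Fix $N\ge1$, $2\le n\le\infty$, $p\ge2$ and the law of a nonnegative $Z\in L_p$. Let $\mathcal D_p$ be the supremum of $\sqrt N\|\Delta\|_p$ over all random vectors in dimension $n$ whose norm has this law. Then*
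$$\max\{L^*-CM_2,\ cM_p\}\le\mathcal D_p\le L^*+C\big(\sqrt{L^*M_p}+M_p\big).$$
*In particular, $c(L^*+M_p)\le\mathcal D_p\le C(L^*+M_p)$. The lower bound $L^*-CM_2$ remains true if $\|\Delta\|_p$ is replaced by $\mathbb E\sup_i|\hat\lambda_i^{1/2}-\lambda_i^{1/2}|$.*

**Proof.** The upper bound follows from Theorem 1 and (2.1).

For the first lower bound we adapt the classical coupon collector example. Fix $t$ such that $k=\min\{n,N\Pr(Z>t)\}>1$. Then $\Pr(Z_1^*>t)\ge1-1/e$, so $t\le CM_2$. It therefore suffices to obtain the lower bound $t\sqrt{\log k}-Ct$, and we may assume that $k$ exceeds a large absolute constant.

Put $m=\lfloor k/\log k\rfloor$ and $\ell=\log k-2\log\log k$. Choose disjoint events $A_1,\dots,A_m\subset\{Z>t\}$, each of probability $\ell/N$. With $(e_j)$ orthonormal, let $X=Ze_j$ on $A_j$ and $X=Ze_{m+1}$ elsewhere. Then $\lambda_m\ge t^2\ell/N$.

Let $J$ count the events $A_j$ that the sample misses. Since $N\ge k$,
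$$\mathbb EJ=m(1-\ell/N)^N\ge\tfrac12me^{-\ell}\ge\tfrac14\log k.$$
The indicators making up $J$ are negatively correlated, because $1-2x\le(1-x)^2$. Thus $\operatorname{Var}J\le\mathbb EJ$, and Chebyshev's inequality gives $\Pr(J\le1)\le16/\log k$. If $J\ge2$, then $\hat\Lambda$ has rank less than $m$. Hence
$$\sqrt N\,\mathbb E\big|\hat\lambda_m^{1/2}-\lambda_m^{1/2}\big|\ge t\sqrt\ell\,\Big(1-\frac{16}{\log k}\Big)\ge t\sqrt{\log k}-Ct.$$
By (1.1), this also bounds $\sqrt N\|\Delta\|_p$ from below.

For the second lower bound, toss an independent fair coin. Let $X=Ze_1$ if $U\le p/N$ and the coin shows heads, and let $X=Ze_2$ otherwise. Put $V_1=\sum_i\langle X_i,e_1\rangle^2$ and $\sigma=(\mathbb EV_1)^{1/2}$. Then $h(X)\ge|V_1^{1/2}-\sigma|$, and
$$\Pr(V_1=0)\ge\big(1-\tfrac12\min\{1,p/N\}\big)^N\ge e^{-p}.$$
It follows that $\sigma\le e\|h(X)\|_p$, and so $\|V_1^{1/2}\|_p\le(1+e)\|h(X)\|_p$. Since $V-V_1$ has the same law as $V_1$, Lemma 3 gives $M_p^2\le4\|V_1\|_{p/2}\le C\|h(X)\|_p^2$. ∎

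We now return to the hypothesis of [11].

**Corollary 1.** *Let $\alpha\ge1$ and $p\ge2$.*

1. *With $d=\min\{n,N\}$,*
$$\|\Delta\|_p\le C\|Z\|_{\psi_\alpha}\frac{\sqrt{p+\log d}\,\log^{1/\alpha}(2N)+p^{1/\alpha}}{\sqrt N}.$$
2. *For fixed $\alpha$ and $p$, as $N\to\infty$, the supremum over vectors in $\ell_2$ satisfies*
$$\sup_{\|Z\|_{\psi_\alpha}\le1}\|\Delta\|_p=(c_\alpha+o(1))\frac{(\log N)^{1/2+1/\alpha}}{\sqrt N},\qquad c_\alpha=\Big(\frac2{\alpha+2}\Big)^{1/\alpha}\Big(\frac\alpha{\alpha+2}\Big)^{1/2}.$$
*The same formula holds with $\sup_i|\hat\lambda_i^{1/2}-\lambda_i^{1/2}|$ in place of $\Delta$.*

**Proof.** Let $\|Z\|_{\psi_\alpha}\le1$, so that $\Pr(Z>t)\le2e^{-t^\alpha}$. Only $t^\alpha\le\log(2N)$ contributes to $L^*$. Since $c_\alpha=\max_{0\le x\le1}x^{1/\alpha}\sqrt{1-x}$,
$$L^*\le\log^{1/\alpha}(2N)\min\big\{\sqrt{\log d},\ c_\alpha\sqrt{\log(2N)}\big\}.$$

Next, $\|X_i\|\le\log^{1/\alpha}(2N)+\eta_i^{1/\alpha}$, where $\eta_i=\log_+(1/(NU_i))$. The sum $\eta=\sum_i\eta_i$ satisfies $\mathbb Ee^{\eta/2}=(1+1/N)^N\le e$, so $\|\eta\|_p\le Cp$. A sum of at most $p$ of the numbers $\eta_i^{2/\alpha}$ is at most $\eta^{2/\alpha}$ if $\alpha\le2$, and at most $p+\eta$ if $\alpha\ge2$. Therefore
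$$M_p\le C\big(\sqrt p\,\log^{1/\alpha}(2N)+p^{1/\alpha}\big).$$
Both upper bounds now follow from Theorem 1. For the lower bound, apply Theorem 3 to the variable equal to $t$ with probability $e^{-t^\alpha}$ and to $0$ otherwise, where $t^\alpha=\frac2{\alpha+2}\log N$. ∎

For $d\ge2$, part 1 gives $\|\Delta\|_p\le Cp^\kappa A$, where $\kappa=\max\{1/2,1/\alpha\}$. By (1.1),
$$\big\|\,\|\hat\Lambda-\Lambda\|\,\big\|_p\le C\big(p^\kappa\lambda_1^{1/2}A+p^{2\kappa}A^2\big).$$
This implies (1.2), with smaller powers of $p$ and without $\rho$.

### 2.2 Spectra of Gram Matrices

Let $K$ be a measurable positive definite kernel on a probability space, with a separable reproducing kernel Hilbert space and $\mathbb EK(t,t)<\infty$. For $X=K(t,\cdot)$ we have $Z^2=K(t,t)$. The nonzero $\lambda_i$ are the eigenvalues of the integral operator, and the nonzero $\hat\lambda_i$ are those of $(K(t_i,t_j)/N)_{i,j\le N}$. By (1.1),
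$$|\hat\lambda_i-\lambda_i|\le2\lambda_i^{1/2}\Delta+\Delta^2\qquad\text{simultaneously for all }i.$$
Thus Theorem 1 answers Question 2 with $\lambda_i$ in place of the $\lambda_1$ in (1.2). No condition on eigenfunctions or spectral gaps is required.

**Example 1 (heavy diagonal).** Suppose that $Z\in L_q$ with $q\ge2$. Markov's inequality gives $L^*\le\sqrt q\,N^{1/q}\|Z\|_q$, and $M_2\le\sqrt2\,N^{1/q}\|Z\|_q$. Hence
$$\|\Delta\|_2\le C\sqrt q\,\|Z\|_q\,N^{1/q-1/2},$$
with no logarithm and no dependence on the dimension. If $\Pr(Z>t)=t^{-q}$ for $t\ge1$, with $q>2$, then $M_2\ge cN^{1/q}$, and Theorem 3 shows that this rate is attained.

**Example 2 (decaying spectrum).** Suppose that $K(t,t)=1$. Then $L^2=\log r$, where $r=\sum_j\min\{1,N\lambda_j\}$, and
$$\sqrt N\,\|\Delta\|_2\le\sqrt{\log r}+C\big(1+\log^{1/4}r\big).$$
Over all such kernels, the worst value of $\|\Delta\|_2$ is $(1+o(1))\sqrt{\log N/N}$, by Theorem 3. If the eigenvalues decay exponentially, then $r=O(\log N)$ and the bound improves to $(1+o(1))\sqrt{\log\log N/N}$. If $\lambda_j$ is proportional to $j^{-a}$ with $a>1$, then $r\asymp N^{1/a}$ and
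$$\|\Delta\|_2\le(1+o(1))\sqrt{\frac{\log N}{aN}}.$$

The last constant is attained when $\Pr(X=e_j)=\lambda_j$. Indeed, fix $0<\beta<\beta'<1/a$. There are $N^{1/a-o(1)}$ indices with $\beta\log N\le N\lambda_j\le\beta'\log N$, and each is missed with probability at least $N^{-\beta'}/2$ for large $N$. By the variance bound in the proof of Theorem 3, one of them is missed with probability tending to one, and then $N\Delta^2\ge\beta\log N$. This confirms the gain from small eigenvalues anticipated in [11].

### 2.3 Some Remarks

Mendelson and Pajor also asked how close $\hat{\mathcal E}$ is to $\mathcal E\cap E_N$, where $E_N$ is spanned by the $N$ longest axes of $\mathcal E$. Since $\hat\lambda_{N+1}=0$, (1.1) gives $\lambda_{N+1}^{1/2}\le\Delta$. The Hausdorff distance between these two sets is therefore at most $2\Delta$, and Theorem 1 controls it in infinite dimension as well.

Sorting vectors by size, and charging each class only for its own dimension, is an idea found in [4, 7]. Here it is carried out by the operators $D_\theta$, which put all the classes into a single trace exponential. Lemma 4 then lets each eigenvalue of class $l$ be counted only $O(q_l/\varepsilon)$ times over all scales. Together, these two facts preserve the coefficient $1$ in front of $L$.

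Theorem 3 leaves a gap in the lower-order term. We do not know whether $\sqrt{LM_p}$ can be omitted from Theorem 1.
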